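\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}

\title{Strategic Routing with Several Alternative Paths:\\
An Efficient Approximation Scheme for Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Routes that are recommended to many drivers congest one another, so they have to be chosen together. This resembles the directed disjoint paths problem, which is NP-hard for two paths. We show that $k$ routes can nevertheless be chosen almost optimally in every directed network. Suppose that latencies are polynomials of degree at most $\beta$ with non-negative coefficients and that traffic splits optimally among the routes. Our randomized algorithm then minimizes the overall travel time within a factor $1+\eps$ in time $f(k,\beta,\eps)$ times a polynomial of fixed degree. The same holds for selfish drivers if latencies are affine, there is one origin--destination pair, and the planner chooses a menu of at most $k$ routes. With quadratic latencies, the selfish version is NP-hard to approximate below $21/20$ for $k=3$. The algorithm also shows that directed disjoint paths with length budgets becomes fixed-parameter tractable, with randomization, once the paths may overlap and exceed their budgets by an $\eps$-fraction of the total budget.
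\end{abstract}

\section{Introduction}

A detour that is announced to a whole stream of drivers fills up, so its length alone says little about its value. Bläsius et al.~\cite{sap} introduced a framework of \emph{strategic routing} for such situations. They study the \emph{Single Alternative Path (SAP)} problem, which asks for one alternative to a given route such that the overall travel time is minimized. A \emph{psychological model} specifies how the drivers split between the two routes. Their algorithms take exponential time in the worst case and compare every candidate with the one fixed original route.

A traffic authority will often want to offer several alternatives, or to relieve several streams at once. The new routes then congest one another. If sharing a road were forbidden, we would face the directed disjoint paths problem. It is NP-complete for two paths~\cite{fhw} and W[1]-hard in the number of paths even on acyclic graphs~\cite{slivkins}. Congestion, however, only makes sharing expensive. We show that this difference removes both obstacles if an arbitrarily small loss is accepted.

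\subparagraph*{Our Contribution.}
In Section~\ref{sec:model} we formalize the choice of $k$ routes and introduce a common generalization, \emph{Budgeted Routing}. There, each of $k$ paths has its own costs and budget, and all costs of an edge are within a factor $M$ of each other. Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:algo}. If the budgets can be met, a randomized algorithm meets each of them up to an $\eps$-fraction of their sum, in time $f(k,M,\eps)\cdot\poly(|I|)$. Here $|I|$ is the input size, and the degree of the polynomial is an absolute constant. The directed graph is arbitrary.

The proof has two parts. We first shrink the graph until it is larger than the total budget only by a polylogarithmic factor. We then run a dynamic program in which all vertices that describe a state come from one list of polylogarithmic length. Both parts use a random vertex order in which a fixed path moves only a short way.

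In Section~\ref{sec:psych} we derive $(1+\eps)$-approximations with running times of this form for two psychological models. For the System Optimum, we allow polynomial latencies with non-negative coefficients, several origin--destination pairs and prescribed original routes. For the User Equilibrium, we assume affine latencies, one pair, and a menu chosen entirely by the planner. Section~\ref{sec:hard} gives hardness results for inverse polynomial accuracy and for the User Equilibrium with quadratic latencies. Our function $f$ is very large, and we make no claim of practical efficiency.

\subparagraph*{Related Work.}
Böther et al.~\cite{boether} treat a closely related multiple-routes problem with evolutionary heuristics. For arbitrarily many unsplittable demands, constant factors depending on the degree are known~\cite{ms}, and Paccagnan and Gairing~\cite{pg} determine the optimal factor for general congestion games. Brand et al.~\cite{brand} study exact system optima under structural restrictions on the network. Roughgarden~\cite{roughgarden} shows that, for affine latencies and selfish drivers, the best set of roads to close is NP-hard to approximate below $4/3$. Correa et al.~\cite{css} study flows of minimum maximum latency, and we use their observation that such flows can be taken to be fair for affine latencies.

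Directed disjoint \emph{shortest} paths were recently shown to be computable in polynomial time for every fixed $k$~\cite{amiri,cqw,lrs}, as were undirected disjoint paths of minimum total length~\cite{zx}. The exponents there grow with $k$, and congested routes need be neither shortest nor disjoint. Lopes and Sau~\cite{ls} study a different relaxation of disjointness. We know of no earlier approximation scheme for our problems with a running time of the above form, even on acyclic graphs.

Several of our tools are borrowed. The vertex order combines directed region growing~\cite{seymour,enrs,bnw} with the random partitions of Călinescu et al.~\cite{ckr}. Recursive cuts with few crossings are the basis of Arora's scheme~\cite{arora} and also appear in the recent work on disjoint paths~\cite{lrs}. Bounded stretch of all subpaths is a known criterion for alternative routes~\cite{adgw}, and we thin out cost vectors as in~\cite{py}.

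\section{A Framework for Several Alternative Paths}\label{sec:model}

Let $G=(V,E)$ be a directed graph. Each edge $e$ has a \emph{latency} $\tau_e$, a polynomial of degree at most $\beta$ with non-negative rational coefficients. This includes the canonical cost functions $ax^2+b$ of~\cite{sap}. A \emph{route} is a simple path. Flows on routes induce a load $x_e$ on each edge. The travel time of a route $P$ is $\sum_{e\in P}\tau_e(x_e)$, and the \emph{overall travel time} is $\sum_e x_e\tau_e(x_e)$.

\subparagraph{System Optimum.}
In \emph{Multiple Alternative Paths (MAP)} we are given origin--destination pairs with positive demands. Each pair comes with a possibly empty list of original routes and a number of alternatives to be chosen. Each pair has at least one route, and there are $k$ routes in total. Routes may overlap or coincide. We choose the alternatives and split each demand among its routes so as to minimize the overall travel time. With one pair, one original route and one alternative, this is SAP in the System Optimum Model.

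\subparagraph{User Equilibrium.}
In \emph{Route Menu} we are given one pair with demand $d$ and choose a set of at most $k$ routes. The drivers split such that every used route is a fastest route of this menu. Such an equilibrium exists, and all equilibria of a menu have the same overall travel time~\cite{bmw}. We want to minimize this time.

\subparagraph{Budgeted Routing.}
We are given terminal pairs $(s_j,t_j)$ and budgets $L_j>0$ for $j\in[k]$, edge lengths $w_e\ge0$, and an integer $M$. For $j\in S\subseteq[k]$, the number $c_{e,j}(S)$ is what path $j$ pays for $e$ if exactly the paths in $S$ use $e$. We require
\[
 w_e\le c_{e,j}(S)\le c_{e,j}(S')\le Mw_e\qquad\text{for } j\in S\subseteq S'.
\]
A \emph{routing} is a tuple $X=(X_1,\dots,X_k)$ of edge sets such that $X_j$ contains an $s_jt_j$-path. For any tuple of edge sets, let
\[
 \ell_j(X)=\sum_{e\in X_j}c_{e,j}\bigl(\{i: e\in X_i\}\bigr).
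\]
Shrinking the sets increases no $\ell_j$, so a routing can always be reduced to simple paths. The instance is \emph{feasible} if some routing has $\ell_j\le L_j$ for all $j$. We write $W=\sum_jL_j$.

\section{An Algorithm for Budgeted Routing}\label{sec:algo}

Given a feasible instance, we want a routing with $\ell_j\le L_j+\eps W$ for all $j$. By rescaling $\eps$, it suffices to achieve an error of $C\eps W$ for an absolute constant $C$, and we may assume $\eps\le1/(10k)$.

\subsection{Reduction to Unit Instances}\label{sec:unit}

In a \emph{unit instance}, the costs sit on the vertices and satisfy $1\le c_{v,j}(S)\le c_{v,j}(S')\le M$. Routings consist of vertex sets, and $\dist$ counts edges. We will often use two facts. Adding one vertex to one set $X_i$ raises each $\ell_j$ by at most $M$. Moreover, a routing within the budgets has at most $W$ vertices in total.

To obtain a unit instance, delete all edges with $w_e>W$ and let $u=\eps W/(|V|+1)$. Replace each edge $e$ by a chain of $w'_e=\lfloor w_e/u\rfloor+1$ vertices, each with costs $(\lfloor c_{e,j}(S)/u\rfloor+1)/w'_e\in[1,M]$. Join the end of the chain of $e$ to the start of the chain of $e'$ whenever $e'$ starts where $e$ ends. Attach private terminals of cost $1$ for every $j$ in the same way. The new instance is feasible for the budgets $L_j/u+|V|+1$, whose sum is at most $2W/u$. Its simple terminal paths traverse whole chains, and they give a routing in $G$ whose costs are at most $u$ times theirs. Hence it suffices to treat unit instances.

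Let $n$ be the number of vertices of the unit instance. We may assume $1\le L_j\le Mn$. In this section, $O(\cdot)$ hides computable functions of $k$, $M$ and $\eps$, whereas $\poly(n)$ is a polynomial of absolute degree. A number is \emph{small} if it is at most $(\log n)^{O(1)}$. If $n$ is below a computable threshold depending on $k$, $M$ and $\eps$, we use exhaustive search. Thus we may assume that $n$ is large. In particular, every factor $2^{O((\log\log n)^3)}$ below is at most $n$.

\subsection{Ordering the Vertices}

Let $U$ be a vertex set containing all terminals. Put
\[
 K(z,D)=\{x:\dist(z,x)\le D\text{ and }\dist(x,z)\le D\}.
\]
For an integer $N\ge1$, we call $U$ \emph{$N$-sparse} if $|U\cap K(z,D)|\le ND$ for all vertices $z$ and integers $D\ge1$. We enforce this as follows. While some $K(z,D)$ violates the condition, merge it into a single vertex, give this vertex the constant cost $1$, put it into $U$, and delete loops.

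\begin{lemma}\label{lem:contract}
Every routing maps to a routing of the merged graph without any increase in cost. Every routing of the merged graph can be lifted in polynomial time, raising each $\ell_j$ by at most $3kM|U|/N$, where $U$ is the set before merging.
\end{lemma}
\begin{proof}
A path that meets $K(z,D)$ pays at least $1$ there, which gives the first claim. Conversely, a simple path visits the merged vertex at most once. We replace this visit by a walk through $z$ with at most $2D+1\le3D$ vertices. Undoing one merge therefore raises each $\ell_j$ by at most $3kMD$. That merge decreased $|U|$ by at least $ND$, so the radii sum to at most $|U|/N$.
\end{proof}

Given a linear order of all vertices, let $\pos(x)$ be the number of vertices of $U$ up to and including $x$. The \emph{variation} of a path $P$ is $\var(P)=\sum_{(x,y)\in P}|\pos(x)-\pos(y)|$.

\begin{lemma}\label{lem:order}
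If $U$ is $N$-sparse, we can sample an order in polynomial time such that every fixed path $P$ with $|P|$ vertices satisfies $\mathbb E[\var(P)]\le|U|+O(N\log^2n)\,|P|$.
\end{lemma}
\begin{proof}
We order sets $C$ recursively, starting with all vertices. Let $\mu=|U\cap C|$ and $D=\lfloor\mu/(2N)\rfloor$. If $D=0$, order $C$ arbitrarily. Otherwise, consider $z\in U\cap C$. The out-ball and the in-ball of radius $D$ around $z$, taken in $G$, share at most $ND\le\mu/2$ vertices of $U$. So one of them contains at most $3\mu/4$ vertices of $U\cap C$. Its direction is the \emph{type} of $z$.

Draw $\rho\in\{0,\dots,D-1\}$ and a permutation of the centers $U\cap C$ uniformly. Assign each vertex of $C$ to the first center whose ball, of that center's type and of radius $\rho$, contains it. Arrange the parts of in-type in the order of the permutation, then the unassigned vertices, and then the parts of out-type in reverse order. No vertex of $U$ is unassigned. Recursing on all parts thus gives depth $O(\log n)$.

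Fix an edge $(x,y)$ within $C$. Let $\rho_z$ be the least radius at which the ball of $z$ meets $\{x,y\}$. Suppose that the part of $y$ precedes the part of $x$, and let $z$ be the first center whose ball meets $\{x,y\}$. If $z$ has out-type, its ball contains $x$ but not $y$. If it has in-type, its ball contains $y$ but not $x$. Since $(x,y)$ is an edge, $\rho=\rho_z$ in both cases. Sort the centers by $\rho_z$. The $i$-th center plays this role only if $\rho=\rho_z$ and it is the first of these $i$ centers in the permutation. This has probability at most $1/(Di)$.

So the edge is directed backwards at this step with probability at most $(1+\ln\mu)/D\le4N(1+\ln\mu)/\mu$, and it then goes back by at most $\mu$ positions. Within a set with $D=0$ it goes back by less than $2N$. Summing over the recursion, its expected backward movement is $O(N\log^2n)$. Along a path, the forward movement exceeds the backward movement by at most $|U|$.
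\end{proof}

We also need \emph{checkpoints}. Draw $\xi_v\in[0,1]$ uniformly and independently for $v\in U$. For each power of two $r\le 2n^2$, let $Z_r$ consist of the terminals and all $v\in U$ with $\xi_v\le20\ln(n)/r$. Then $U=Z_1\supseteq Z_2\supseteq Z_4\supseteq\cdots$. We will always have $|U|\le n^2$. For $k$ fixed simple paths, the Chernoff and union bounds give the following with probability $1-o(1)$.
\begin{description}
\item[(Z1)] Among any $r$ successive vertices of $U$ on one of the paths, one lies in $Z_r$.
\item[(Z2)] Any $r$ consecutive positions hold $O(\log n)$ vertices of $Z_r$.
\end{description}
The algorithm tests (Z2) and gives up if it fails.

\subsection{Fewer Vertices}

We now grow $U$ until it contains a nearly feasible routing. In each round we add, for every $j$ in turn, cheap connections between nearby checkpoints that avoid what has been added so far. If the new connections use much of an unknown solution, we have made progress. Otherwise they can replace the parts of that solution outside $U$.

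Let $T=\lceil M/\eps^2\rceil$ and $\Pi=M/\eps$. We start with $U$ being the set of terminals and perform $T$ rounds of the following form.
\begin{enumerate}
\item Let $B=1+|U|/W$. Make $U$ $N$-sparse for $N=\lceil3kMTB/\eps\rceil$.
\item Draw an order and checkpoints. For a path $S$, let $\|S\|$ be its number of edges plus its variation. Choose $A=O(B\log^2n)$ such that any $k$ fixed paths with at most $W$ vertices in total satisfy
\begin{equation}\label{eq:norm}
 \textstyle\sum_j\|P_j\|\le AW/T
\end{equation}
with probability at least $1-1/(20T)$. This is possible by Lemma~\ref{lem:order} and Markov's inequality.
\item An \emph{option} is a triple $(a,b,r)$ where $r<2W$ is a power of two, $a,b\in Z_r$, and $|\pos(a)-\pos(b)|\le2Ar$.
\item Let $U^0=U$. For $j=1,\dots,k$, give each vertex $v$ the \emph{price} $\Pi$ if $v\in U^{j-1}$, and $c_{v,j}(\{j\})$ otherwise. For each option $(a,b,r)$, compute an $ab$-path whose inner vertices have minimum total price, and accept it if this price is at most $2\Pi Ar$. Obtain $U^j$ from $U^{j-1}$ by adding all accepted paths. Finally, replace $U$ by $U^k$.
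\end{enumerate}
The result is the subgraph of the current graph induced by $U$.

\begin{lemma}\label{lem:kernel}
The resulting graph has at most $W(\log n)^{O(1)}$ vertices. Its routings lift to the original graph with each $\ell_j$ rising by at most $\eps W$. With probability at least $0.9$, it is feasible for the budgets $L_j+5\eps W$.
\end{lemma}
\begin{proof}
By (Z2), $|Z_r|=O(BW\log(n)/r)$, and each checkpoint is in $O(A\log n)$ options of scale $r$. Prices are at least $1$, so each such option adds $O(Ar)$ vertices. One round therefore takes $B$ to $O(B^3\log^7n)$. As $T=O(1)$, the first claim follows. The second follows from Lemma~\ref{lem:contract}, which charges at most $\eps W/T$ per round.

For the third claim, fix simple paths $P=(P_1,\dots,P_k)$ within the budgets. After every merge, replace them by simple paths within their images. With probability at least $0.9$, conditions \eqref{eq:norm}, (Z1) and (Z2) hold in all rounds. The number $\sum_j|P_j\setminus U|$ is initially at most $W$ and never increases. Hence some round has
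\begin{equation}\label{eq:quiet}
 \textstyle\sum_j|P_j\cap(U^k\setminus U^0)|\le W/T.
\end{equation}
We construct a routing inside the set $U^k$ of this round. Later rounds keep it inside $U$ and do not increase its costs.

A \emph{link of scale $r$} is a subpath of $P_j$ between two successive vertices of $Z_r$. The links of scale $r$ refine those of scale $2r$. Call a link $S$ of scale $r$ \emph{long} if $\|S\|>Ar$. By \eqref{eq:norm}, no link of the scale in $[W,2W)$ is long. Start with these links and refine each link until it is long or has scale $1$. We call the final links \emph{jumps}. They partition the edges of $P_j$.

A jump $S$ of scale $r$ has $\|S\|\le2Ar$, so its ends form an option. By (Z1), fewer than $r$ of its inner vertices lie in $U^0$. Their number is thus at most $\|S\|/A$ if $S$ is long, and zero if $r=1$. Let $b_j$ count the inner vertices of jumps of $P_j$ that lie in $U^k$. Then \eqref{eq:norm} and \eqref{eq:quiet} give $\sum_jb_j\le2W/T$.

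Replace each jump of $P_j$ by the path computed for its option in step $j$. That path was accepted, because the jump itself has price at most $2\Pi Ar$. The total price of the replacements for $j$ is at most that of the jumps, and hence at most
\[
 \pi_j:=\Pi b_j+\sum_{v\in P_j\setminus U^0}c_{v,j}(\{j\}).
\]
The new walk consists of three sets: the set $X_j\subseteq P_j\cap U^0$ of its terminals and ends of jumps, the set $Y_j$ of inner vertices of replacements outside $U^{j-1}$, and the set $F_j$ of those inside $U^{j-1}$. The sets $Y_j\subseteq U^j\setminus U^{j-1}$ are disjoint from each other and from $U^0$. So without the sets $F_i$, path $j$ pays at most $\ell_j(X)+\pi_j\le\ell_j(P)+\Pi b_j$. Moreover, $|F_i|\le\pi_i/\Pi\le L_i/\Pi+b_i$. Altogether, path $j$ pays at most
\[
 L_j+\Pi b_j+M\sum_i\Bigl(\frac{L_i}{\Pi}+b_i\Bigr)
 \le L_j+\eps W+2\Pi\cdot\frac{2W}{T}\le L_j+5\eps W.\qedhere
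\]
\end{proof}

\subsection{Decomposing a Solution}\label{sec:decomp}

In this and the next subsection, we consider a feasible unit instance with at most $W(\log n)^{O(1)}$ vertices. We let $U$ be the set of all vertices, make it $N$-sparse for the small number $N=\lceil3kM|U|/(\eps W)\rceil$, and draw an order. Lifting will cost at most $\eps W$.

Next, we replace every vertex by a chain of $\Lambda=\lceil\log^2n\rceil$ copies with the same costs. Edges enter a chain at its first copy and leave from its last. Sources become first copies and targets last copies. We multiply the budgets and $W$ by $\Lambda$, place each chain consecutively in the order, and draw checkpoints among all vertices. The purpose of the chains is that
\begin{equation}\label{eq:unique}
 \text{every path with at most $\Lambda$ vertices is the unique shortest path between its ends.}
\end{equation}
Indeed, such a path stays in one chain or passes directly into a second one, and every other connection contains a further complete chain.

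The rest of this subsection analyzes an unknown solution. Let $\sigma=1+\lceil M/\eps\rceil$.

\begin{lemma}\label{lem:stretch}
There is a routing by simple paths $P_1,\dots,P_k$ with at most $W$ vertices in total and $\ell_j\le L_j+\eps W$, such that every subpath from $x$ to $y$ has at most $\sigma\dist(x,y)$ edges.
\end{lemma}
\begin{proof}
Start with paths within the budgets and repeatedly replace a violating subwalk by a shortest path. A replacement with $a$ edges adds at most $a$ vertices and shortens the walk by more than $(\sigma-1)a$. So at most $W/(\sigma-1)\le\eps W/M$ vertices are ever added. The final walks are simple, since a closed subwalk would violate the condition.
\end{proof}

We fix these paths independently of the order and the checkpoints. Expanding a path $P$ into chains gives variation at most $\Lambda(\var(P)+2|P|)$. By Lemma~\ref{lem:order}, there is thus a small $\Gamma\ge1$, known to the algorithm, such that with probability at least $0.9$ we have (Z1), (Z2) and
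\begin{equation}\label{eq:var}
 \textstyle\sum_j\var(P_j)\le\eps\Gamma W/M.
\end{equation}
We assume this from now on.

A \emph{piece of color $j$} is a subpath of $P_j$. A \emph{task} $\cS$ is a set of pieces in which pieces of the same color are vertex-disjoint. We count its vertices once per color and call their number the \emph{size} of $\cS$. A \emph{gap} is the part of $P_j$ strictly between two successive pieces of color $j$. Let $I(\cS)$ be the smallest interval of the order containing all pieces. Its \emph{span} is the difference between its last and first position.

A \emph{cut} is given by a vertex set $Y$, a power of two $r$, and a \emph{level} $\theta$. Let $\varphi(x)=\dist(Y,x)$, which increases by at most $1$ along each edge. The two \emph{sides} of the cut are $\{\varphi\le\theta\}$ and $\{\varphi>\theta\}$. A \emph{low run} is a maximal subpath of a piece on which $\varphi\le\theta-r$. A \emph{high run} is one on which $\varphi>\theta+r$.

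To apply the cut, we \emph{drop} all vertices outside the runs and all runs with fewer than $4r$ vertices. From each end of every other run, we drop at least $r$ and fewer than $2r$ vertices so that the rest begins and ends in $Z_r$. This is possible by (Z1). The remainders of the low runs and of the high runs form the two \emph{children} of the task.

\begin{lemma}\label{lem:cut}
Let the task have $p$ pieces, and let $\nu$ of its vertices satisfy $\theta-2r<\varphi\le\theta+2r$. Then the following hold.
\begin{enumerate}
\item At most $4\nu+8pr$ vertices are dropped.
\item Any $p'$ pieces give rise to at most $p'+\nu/r$ pieces in either child.
\item Every gap of either child has at least $r$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a high run with $a$ vertices that does not start its piece. Its predecessor has $\varphi\le\theta+r$, so its first $\min(a,r)$ vertices count towards $\nu$. Likewise, if a low run with $a$ vertices does not end its piece, its last $\min(a,r)$ vertices count towards $\nu$. At most $p$ high runs and $p$ low runs are not of these kinds. Every run loses at most $4\min(a,r)$ vertices, and every vertex outside the runs counts towards $\nu$. This proves the first claim. The second follows because surviving runs have $a\ge r$. The third is due to the vertices dropped from the ends.
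\end{proof}

We build a tree of tasks with root $\{P_1,\dots,P_k\}$. To a task $\cS$ of size $m$ with $p$ pieces, we apply the first of the following rules that fits. In the last two rules, $r$ is the largest power of two with $r\le m/\Lambda$, so that $m<2\Lambda r$. Sizes never increase towards the leaves, so all pieces of $\cS$ already begin and end in $Z_r$.

\begin{description}
\item[(a) $m\le\Lambda$.] The task is a leaf.

\item[(b) The span of $I(\cS)$ exceeds $\Gamma m$.] If the pieces can be divided into two non-empty tasks with disjoint intervals, these are the children. Otherwise the variations of the pieces sum to more than $\Gamma m$. In this case we drop all vertices, and the task is a leaf.

\item[(c) Some gap has more than $8\sigma m$ vertices.] Let $j$ be its color, and let $Y$ consist of the first vertices of the pieces of color $j$ before the gap. Then $\varphi<m$ on these pieces. By Lemma~\ref{lem:stretch}, $\varphi>8m$ on the later pieces of color $j$. There are at least $6m/r$ multiples of $r$ in $[m,8m)$, and each vertex counts towards $\nu$ for at most four of them. We cut at one with $\nu<r$. Each piece then yields at most one piece per child, and each child misses a piece of color $j$ entirely. So both children have fewer than $p$ pieces.

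\item[(d) Otherwise.] Take a color $j$ with $m_j\ge m/k$ vertices in $\cS$. Let $F$ be the first $\lceil m_j/2\rceil$ and $F'$ the last $\lfloor m_j/4\rfloor$ of them along $P_j$. Put $\eta=m/(16k\sigma)$, which is at least $4r$ as $n$ is large. Divide each piece of color $j$, from its start, into blocks of $\lfloor\eta/2\rfloor$ vertices. Select its first vertex and, by (Z1), one vertex of $Z_r$ in every full block. Let $Y$ be the set of selected vertices in $F$. Then $|Y|\le p+O(1)$ and $\varphi\le\eta$ on $F$. Every vertex of $F'$ comes at least $m_j/4$ edges after all of $Y$, so $\varphi\ge4\eta$ on $F'$ by Lemma~\ref{lem:stretch}. There are at least $2\eta/r$ multiples of $r$ in $[\eta,4\eta)$. We cut at one with $\nu\le\kappa r$, where $\kappa=32k\sigma$. Each child misses $F$ or $F'$, so it has size at most $(1-\frac1{5k})m$. It has at most $p+\kappa$ pieces.
\end{description}

\begin{lemma}\label{lem:tree}
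The tree has depth at most $h=k+(\kappa+1)\lceil5k\ln W\rceil=O(\log n)$. Every task has $O(\log\log n)$ pieces. At most $2\eps W/M$ vertices are dropped in total.
\end{lemma}
\begin{proof}
On any branch, rule (d) is applied at most $\lceil5k\ln W\rceil$ times. It adds at most $\kappa$ pieces, and every other step removes at least one. This bounds the depth.

Now let rule (d) apply to a task $\cS$ of size $m$, so all its gaps have at most $8\sigma m$ vertices. Take the last ancestor that was cut with a parameter $r'>8\sigma m$, and let $\mathcal T$ be its child towards $\cS$. If there is no such ancestor, let $\mathcal T$ be the root. By Lemma~\ref{lem:cut}.3, the pieces of $\cS$ of any one color lie in a single piece of $\mathcal T$. All tasks that are cut between $\mathcal T$ and $\cS$ have sizes in $[m,16\sigma\Lambda m]$. So $O(\log\Lambda)$ of them use rule (d). Applying Lemma~\ref{lem:cut}.2 to the descendants of at most $k$ pieces of $\mathcal T$ shows that $\cS$ has at most $k+\kappa\cdot O(\log\Lambda)=O(\log\log n)$ pieces. Only rule (d) increases the number of pieces, so the bound extends to all tasks.

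By Lemma~\ref{lem:cut}.1, cutting a task of size $m$ drops $O(m\log\log(n)/\Lambda)$ vertices. The tasks of one depth have total size at most $W$. All cuts together thus drop $O(hW\log\log(n)/\Lambda)$ vertices, which is at most $\eps W/M$ for large $n$. The leaves of rule (b) consist of disjoint parts of the paths. By \eqref{eq:var}, their total size is at most $\eps W/M$.
\end{proof}

\subsection{A Dynamic Program with Few States}

We give each task a \emph{region}, so that a replacement for its pieces cannot interfere with other tasks. Let $\cS$ be a non-empty task of size $m$ and depth $i$, and let $\bar m$ be the smallest power of two with $\bar m\ge m$. Put $\rho=(h+1-i)\bar m$. The \emph{vicinity} of $\cS$ consists of all $x$ such that $\dist(a,x)\le\rho$ and $\dist(x,b)\le\rho$ for some piece from $a$ to $b$. The region $R(\cS)$ is the intersection of $I(\cS)$, the vicinity, and the sides containing $\cS$ of all cuts at its proper ancestors. The empty task has the empty region.

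The region contains all pieces of $\cS$. The radius of a child is at most $\rho-\bar m$, and its pieces are subpaths of pieces of $\cS$. So its vicinity, and hence its region, is contained in that of $\cS$. The regions of two siblings are disjoint.

A piece of color $j$ from $a$ to $b$ defines the \emph{request} $(j,a,b)$. The \emph{state} of a task consists of its region and its requests.

\begin{lemma}\label{lem:states}
Without knowing $P_1,\dots,P_k$, we can list in time $\poly(n)$ a family of states, each with $O(\log\log n)$ requests, that contains the state of every task.
\end{lemma}
\begin{proof}
Consider a non-empty task $\cS$ and a cut at an ancestor with parameter $r'\ge\rho$. Let $x$ be in the vicinity of $\cS$ due to a piece from $a$ to $b$. If $\cS$ is on the low side, then $\varphi(x)\le\varphi(a)+\rho\le\theta$. If it is on the high side, then $\varphi(x)\ge\varphi(b)-\rho>\theta$. So this cut can be omitted from the definition of $R(\cS)$.

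Call the other cuts \emph{recent}. They were applied to tasks with sizes in $[m,4\Lambda(h+1)m]$. Hence $O(\log\log n)$ of them use rule (d). Each use of rule (c) removes a piece, so by Lemma~\ref{lem:tree} there are $O(\log\log n)$ recent cuts altogether. Each has $|Y|=O(\log\log n)$.

If no ancestor was cut, all requests are terminal pairs. Otherwise, let $r$ be the parameter of the last cut above $\cS$, and let $A'=64\Lambda^2(h+1)\Gamma$, which is small. Since $m<2\Lambda r$, the task of that cut and the tasks of all recent cuts have size less than $8\Lambda^2(h+1)r$. Rule (b) did not apply to them, so their intervals have span at most $A'r$. These intervals contain $I(\cS)$. Therefore all ends of requests, and all sets $Y$ of recent cuts, lie in $Z_r$ and within $A'r$ positions of the start of $I(\cS)$. By (Z2), there are $O(A'\log n)$ such vertices. The levels of the recent cuts are multiples of $r$ that are at most $A'r$.

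We enumerate the interval, $r$ and $\rho$ in $\poly(n)$ ways. The requests and the recent sides are then given by $O((\log\log n)^2)$ choices from lists of small length. This makes $2^{O((\log\log n)^3)}\le n$ possibilities. Finally, we add the empty state.
\end{proof}

A \emph{plan} for a state with region $R$ consists of \emph{regular} sets $X_1,\dots,X_k\subseteq R$ and arbitrary \emph{extra} sets $F_1,\dots,F_k$, such that $X_j\cup F_j$ contains an $ab$-path for every request $(j,a,b)$. Its $j$-th \emph{value} is $\ell_j(X)+M\sum_i|F_i|$. This is an upper bound on what path $j$ pays when the extra vertices are included.

Initially, each state receives up to two plans. Both join every request by a shortest path. In one, all vertices are extra. In the other, they are all regular, provided that they lie in the region.

We then perform $h$ stages. In each stage, we try for every state all pairs of states and all pairs of their stored plans. We assign each request of the two states to a request of the same color of the given state, in all ways and all orders. If $(j,a,b)$ receives $(a_1,b_1),\dots,(a_q,b_q)$, we add shortest paths from $a$ to $a_1$, from each $b_i$ to $a_{i+1}$, and from $b_q$ to $b$. For $q=0$, we add a shortest $ab$-path. The vertices of these paths, except for the ends $a_i$ and $b_i$, become extra. We unite them with the two plans and store the result if its regular vertices lie in the region.

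After each stage, we round all non-zero values to powers of $1+\eps/h$ and keep one plan per state and rounded vector. Values are $0$ or lie in $[1,\poly(n)]$, so the number of plans per state is small. The number of assignments is $2^{O((\log\log n)^2)}$. Hence the running time is $\poly(n)$.

\begin{lemma}\label{lem:dp}
For a feasible unit instance with at most $W(\log n)^{O(1)}$ vertices, we find with probability at least $0.9$ a routing with $\ell_j\le L_j+7\eps W$ for all $j$.
\end{lemma}
\begin{proof}
Let $\ell_j(\cS)$ be the cost of color $j$ when only the pieces of $\cS$ are present. Let $D(\cS)$ be the number of vertices dropped in the subtree of $\cS$. We claim that after stage $i$, the state of every task of height at most $i$ has a plan whose $j$-th value, for all $j$, is at most
\[
 (1+\eps/h)^i\bigl(\ell_j(\cS)+M\cdot D(\cS)\bigr).
\]
For a leaf of rule (a), the regular initial plan consists of exactly the pieces, by \eqref{eq:unique}. For a leaf of rule (b), we use the other initial plan.

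For a task with children $\cS_0$ and $\cS_1$, combine their plans in the order in which their pieces occur. The regular vertices lie in disjoint subsets of $R(\cS)$, so the plan is stored and their costs add up. The number of new extra vertices is at most the number of vertices dropped at $\cS$. By monotonicity, $\ell_j(\cS_0)+\ell_j(\cS_1)\le\ell_j(\cS)$. Thinning out loses a factor of at most $1+\eps/h$ per stage. This proves the claim.

By Lemmas~\ref{lem:stretch} and~\ref{lem:tree}, the root has a plan with values at most $e^\eps(L_j+3\eps W)\le L_j+6\eps W$. We find such a plan by inspecting all states whose requests are the $k$ terminal pairs. We reduce it to simple paths, contract the chains, and lift by Lemma~\ref{lem:contract}.
\end{proof}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a feasible instance $I$ of Budgeted Routing and $\eps>0$, finds with probability at least $1/2$ simple paths with $\ell_j\le L_j+\eps W$ for all $j$. It runs in time $f(k,M,\eps)\cdot\poly(|I|)$, where $f$ is computable and the degree of the polynomial is an absolute constant.
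\end{theorem}
\begin{proof}
We pass to a unit instance and apply Lemma~\ref{lem:kernel}. We then apply Lemma~\ref{lem:dp} with the budgets $L_j+5\eps W$, whose sum lies in $[W,2W]$, and lift the result. With probability at least $0.8$, each budget of the unit instance is exceeded by at most $(5+14+1)\eps W$. The claim follows by Section~\ref{sec:unit} and rescaling $\eps$.
\end{proof}

The output can be checked, so repetition makes the failure probability exponentially small. All algorithms below are randomized in this sense.

\begin{corollary}\label{cor:opt}
Without given budgets, $\sum_j\ell_j$ and $\max_j\ell_j$ can each be minimized within a factor $1+\eps$ in time $f(k,M,\eps)\cdot\poly(|I|)$.
\end{corollary}
\begin{proof}
The optimum is $0$ exactly if all pairs are connected by edges of length $0$. Otherwise it lies between the smallest positive length and $kM\sum_ew_e$. We try the polynomially many powers of two $W_0$ for which the optimum may lie in $(W_0/2,W_0]$. For each, we try all budgets that are positive multiples of $\eps W_0$ up to $(1+\eps)W_0$. One choice is feasible and exceeds each cost of an optimal routing by at most $\eps W_0$. Apply Theorem~\ref{thm:main} and rescale $\eps$ by a function of $k$.
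\end{proof}

\begin{corollary}
Suppose that a directed graph with non-negative lengths has edge-disjoint $s_jt_j$-paths of lengths at most $L_1,\dots,L_k$, and let $W=\sum_jL_j$. In time $f(k,\eps)\cdot\poly(|I|)$ we find $s_jt_j$-paths of lengths at most $L_j+\eps W$ whose shared edges have total length at most $\eps W$.
\end{corollary}
\begin{proof}
Let $M=\lceil2/\eps\rceil$. An edge costs $w_e$ if it is used alone and $Mw_e$ otherwise. Theorem~\ref{thm:main} with accuracy $\min(\eps,1/k)$ gives the length bounds and $\sum_j\ell_j\le2W$. So the shared length is at most $2W/M$.
\end{proof}

\section{Psychological Models}\label{sec:psych}

In both models, we first discretize the flows. Let $K=\lceil k^2/\eps\rceil$. For a pair with demand $d$, round the flow on each route down to a multiple of $d/K$. The remainder is at most $kd/K\le\eps d/k$. We add it to the route that had the largest flow, which was at least $d/k$. No flow grows by more than a factor $1+\eps$, so no latency grows by more than $(1+\eps)^\beta$. We can try all of the at most $(K+1)^k$ rounded flow vectors, ignoring routes without flow.

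\begin{theorem}
For polynomial latencies of degree at most $\beta$ with non-negative coefficients, MAP has a randomized $(1+\eps)$-approximation with running time $f(k,\beta,\eps)\cdot\poly(|I|)$.
\end{theorem}
\begin{proof}
Fix the rounded flows $x_j>0$ of an optimal solution. This loses a factor of at most $(1+\eps)^{\beta+1}$. The function $g_e(x)=x\tau_e(x)$ is convex with $g_e(0)=0$, and hence superadditive.

Sort all routes by decreasing flow and start a new \emph{group} whenever the flow falls by a factor of more than $k/\eps$. We optimize each group as if it were alone. By superadditivity, the optima of the groups sum to at most the joint optimum for these flows. Conversely, the load of an edge is at most $1+\eps$ times the load of the first group that uses it. So uniting the solutions of the groups loses a factor of at most $(1+\eps)^{\beta+1}$.

Consider a group with total flow $D$ and smallest flow $x_0$. Then $D/x_0\le k(k/\eps)^k$. Let $y_e$ be the load due to its original routes. For a set $S$ of its alternatives, let $x(S)=\sum_{j\in S}x_j$ and
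\[
 c_{e,j}(S)=x_j\cdot\frac{g_e(y_e+x(S))-g_e(y_e)}{x(S)}.
\]
The overall travel time of the group is $\sum_eg_e(y_e)+\sum_j\ell_j$. By convexity, $c_{e,j}$ is monotone in $S$, and the fraction lies between $\tau_e(x_0)$ and
\[
 g_e'(D)\le(\beta+1)\tau_e(D)\le(\beta+1)(D/x_0)^\beta\tau_e(x_0).
\]
Thus Corollary~\ref{cor:opt} applies with $w_e=x_0\tau_e(x_0)$ and $M=\lceil(\beta+1)(D/x_0)^{\beta+1}\rceil$, which is bounded in terms of $k$, $\beta$ and $\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

For selfish drivers, we use that Theorem~\ref{thm:main} controls each path separately. The last step of the next proof is the fairness observation of Correa et al.~\cite{css}.

\begin{theorem}\label{thm:ue}
For affine latencies, Route Menu has a randomized $(1+\eps)$-approximation with running time $f(k,\eps)\cdot\poly(|I|)$.
\end{theorem}
\begin{proof}
Let $L^*$ be the travel time per driver in the equilibrium of an optimal menu. After rounding the flows, every used route has travel time at most $(1+\eps)L^*$. For these flows, put $c_{e,j}(S)=\tau_e(x(S))$, $w_e=\tau_e(d/K)$ and $M=K$. Corollary~\ref{cor:opt} yields a flow of value $d$ on at most $k$ routes, each with travel time at most $L'=(1+\eps)^2L^*$.

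For a non-empty subset $J$ of these routes, consider the following linear program. Minimize $L$ over flows $x_j\ge0$, $j\in J$, with $\sum_jx_j=d$, such that every route in $J$ has travel time at most $L$. Let $J$ be an inclusion-minimal set whose optimum is at most $L'$, and take an optimal vertex. By minimality, all $x_j$ are positive. There are $|J|+1$ variables, so all $|J|$ travel time constraints are tight. Hence this flow is an equilibrium of the menu $J$, with overall travel time at most $dL'$. We try all subsets and return the best equilibrium found.
\end{proof}

\section{Complexity of Choosing Several Routes}\label{sec:hard}

The loss of $\eps$ cannot be avoided in our running time. On an acyclic graph, let the length $w_e$ be the difference of the topological numbers of the ends of $e$. Use the latencies $w_ex$ and $k$ unit demands with one route each. The total length of the routes is then fixed, and the overall travel time equals it exactly if the routes are edge-disjoint. So exact MAP is W[1]-hard in $k$~\cite{slivkins}. On general graphs, high accuracy is hard already for two routes. The proof is a directed version of a result of Eilam-Tzoreff~\cite{et} on two disjoint paths of which one must be shortest.

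\begin{theorem}
For some polynomial $q$, it is NP-hard to approximate MAP within $1+1/q(|I|)$, even for two pairs with one route each and linear latencies.
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $a$ variables and $m$ clauses. For variable $i$, join vertices $u_i$ and $v_i$ by two internally disjoint \emph{tracks} of $2m+1$ edges, one per literal. On each track, the edges number $2,4,\dots,2m$ belong to the clauses $m,m-1,\dots,1$. Add the edges $(v_i,u_{i+1})$. All edges so far have length $1$, so all $u_1v_a$-paths have the same length $L$. Now add vertices $z_0,\dots,z_m$. For each literal of clause $c$, add edges of length $L+1$ from $z_{c-1}$ to the tail of the edge of $c$ on its track, and from the head of that edge to $z_c$.

An edge of length $w$ has latency $wx$. Let $R$ be the total length and $\delta=1/(2R)$. We route demand $1$ from $u_1$ to $v_a$ and demand $\delta$ from $z_0$ to $z_m$. Given a satisfying assignment, the first route follows the false literals and the second uses one true literal per clause. The cost is at most $L+\delta^2R=L+\delta/2$.

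Conversely, let the cost be less than $L+2\delta$. Then the first route has length $L$, so it uses one track per variable and all edges $(v_i,u_{i+1})$. The second route shares no edge with it. On leaving $z_{c-1}$, the second route traverses an edge of clause $c$, and the next vertex $z_{c'}$ it visits has $c'\le c$. It therefore leaves each of $z_0,\dots,z_{m-1}$. So every clause has a literal whose track is avoided by the first route, and the formula is satisfiable.
\end{proof}

Theorem~\ref{thm:ue} does not extend to higher degrees. Selfish drivers may then be best served by a deliberately slow route, and such a route is hard to find.

\begin{theorem}
For $k=3$ and latencies $ax^2+b$ with $a,b\ge0$, it is NP-hard to approximate Route Menu within any factor below $21/20$.
\end{theorem}
\begin{proof}
It is NP-complete to decide whether a directed graph $H$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{fhw}. Give all edges of $H$ latency $0$ and add an edge $(t_1,s_2)$ of latency $7$. Add vertices $s,u,v,t$ and edges $(u,s_1)$, $(t_2,v)$ of latency $0$, edges $(s,u)$, $(v,t)$ of latency $x^2$, and edges $(u,t)$, $(s,v)$ of latency $2x^2+9$. The demand from $s$ to $t$ is $3$.

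A route can use the edge of latency $7$ exactly if the disjoint paths exist. In that case, offer this route together with $(s,u,t)$ and $(s,v,t)$. One unit on each route is an equilibrium with travel time $15$ per driver.

Otherwise, every route through $H$ pays nothing there. If a menu contains such a route, putting all flow on it is an equilibrium with travel time $18$. The remaining menus are subsets of $\{(s,u,t),(s,v,t)\}$ and have travel time at least $3\cdot(3/2)^2+9=15\cdot21/20$.
\end{proof}

\section{Conclusion}

With polynomial latencies and optimally split traffic, $k$ routes that congest one another can be chosen almost optimally in any directed network. Neither $k$ nor the accuracy enters the exponent of the running time. For one pair with selfish drivers and a freely chosen menu, the same is true with affine latencies, while quadratic latencies make the problem hard to approximate.

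Our function $f$ is large mainly because the size bound in Lemma~\ref{lem:kernel} is cubed in every round. It would be interesting to know whether the polylogarithmic factor in that lemma can be replaced by a constant, and whether randomness is needed. We also leave open the User Equilibrium with affine latencies when an original route must remain on the menu.

\begin{thebibliography}{99}\small
\bibitem{adgw} I. Abraham, D. Delling, A. V. Goldberg, R. F. Werneck. Alternative routes in road networks. \emph{ACM J. Exp. Algorithmics} 18, 2013.
\bibitem{amiri} S. Amiri. Directed $k$ disjoint shortest paths is polynomial for every fixed $k$. arXiv:2611.36595, 2026.
\bibitem{arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{bmw} M. Beckmann, C. B. McGuire, C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
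\bibitem{bnw} A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. \emph{FOCS}, 2022.
\bibitem{sap} T. Bläsius, M. Böther, P. Fischbeck, T. Friedrich, A. Gries, F. Hüffner, O. Kißig, P. Lenzner, L. Molitor, L. Schiller, A. Wells, S. Wietheger. A strategic routing framework and algorithms for computing alternative paths. arXiv:2008.10316, 2020.
\bibitem{boether} M. Böther, L. Schiller, P. Fischbeck, L. Molitor, M. S. Krejca, T. Friedrich. Evolutionary minimization of traffic congestion. \emph{GECCO}, 2021.
\bibitem{brand} C. Brand, R. Ganian, S. Kalyanasundaram, F. Mc Inerney. The complexity of optimizing atomic congestion. arXiv:2312.10219, 2023.
\bibitem{ckr} G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{cqw} Y. Cao, H. Qi, H. Wang. Directed $k$-disjoint shortest paths in polynomial time. arXiv:2611.34013, 2026.
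\bibitem{css} J. R. Correa, A. S. Schulz, N. E. Stier-Moses. Fast, fair, and efficient flows in networks. \emph{Oper. Res.} 55, 2007.
\bibitem{et} T. Eilam-Tzoreff. The disjoint shortest paths problem. \emph{Discrete Appl. Math.} 85, 1998.
\bibitem{enrs} G. Even, J. Naor, S. Rao, B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. \emph{J. ACM} 47, 2000.
\bibitem{fhw} S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. \emph{Theoret. Comput. Sci.} 10, 1980.
\bibitem{lrs} W. Lochet, M. S. Ramanujan, S. Saurabh. Directed disjoint shortest paths via guillotine cuts. arXiv:2611.36548, 2026.
\bibitem{ls} R. Lopes, I. Sau. A relaxation of the directed disjoint paths problem: a global congestion metric helps. arXiv:1909.13848, 2019.
\bibitem{ms} K. Makarychev, M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. \emph{J. ACM} 65, 2018.
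\bibitem{pg} D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. arXiv:2105.07480, 2021.
\bibitem{py} C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. \emph{FOCS}, 2000.
\bibitem{roughgarden} T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{seymour} P. D. Seymour. Packing directed circuits fractionally. \emph{Combinatorica} 15, 1995.
\bibitem{slivkins} A. Slivkins. Parameterized tractability of edge-disjoint paths on directed acyclic graphs. \emph{SIAM J. Discrete Math.} 24, 2010.
\bibitem{zx} J. Zhao, M. Xiao. Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867, 2026.
\end{thebibliography}
\end{document}
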